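\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof That Piecewise-Constant Lifting Induces Facets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Piecewise-constant (PC) lifting strengthens a knapsack cover inequality by giving half-integral coefficients to the variables outside the cover. Prasad, Vitercik, Balcan, and Sandholm introduced it and found conditions under which it defines a facet. We give a short, self-contained proof of their theorem. Validity follows from the subadditivity of one concave function and a rounding step, and the tight points are explicit. The proof avoids the Balas--Zemel characterization of facets, and it removes one hypothesis from the theorem. A few more lines give a necessary and sufficient condition. The same concave function yields a two-case proof of their superadditivity theorem, whose non-domination claim we correct at finitely many points.
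\end{abstract}

\section{Introduction}

Lifting extends a cutting plane on a few variables to a stronger one on all the variables. We consider it for the \emph{knapsack polytope} $\conv(P)$, where
$$P=\Big\{x\in\{0,1\}^n:\sum_{j=1}^n a_jx_j\le b\Big\}$$
and $0<a_j\le b$ for all $j$. This polytope contains the origin and the unit vectors, so it has dimension $n$. For a vector $v$ and a set $X$ of items, write $v(X)=\sum_{j\in X}v_j$. A set $X$ is \emph{feasible} if $a(X)\le b$, and an inclusion-minimal infeasible set $C$ is a \emph{minimal cover}. A \emph{lifting} of its cover inequality is a valid inequality
\begin{equation}\label{eq:cut}
\sum_{j\in C}x_j+\sum_{j\notin C}\alpha_jx_j\le |C|-1.
\end{equation}
Prasad, Vitercik, Balcan, and Sandholm~\cite{PVBS} proposed a closed-form choice of the $\alpha_j$, called \emph{piecewise-constant (PC) lifting}. Their main theorem gives conditions under which this choice defines a facet of $\conv(P)$. We give (i) a short proof of that theorem under weaker hypotheses; (ii) the exact dimension of the face defined by PC lifting; and (iii) a short proof, with a small correction, of their theorem on superadditive lifting functions.

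\subsection{Preliminaries on sequence-independent lifting}

We keep the notation of~\cite{GNS,PVBS}. Number the items so that $C=\{1,\ldots,t\}$ with $a_1\ge\cdots\ge a_t$. Single items are feasible, so $t\ge2$. Put
$$\mu_h=a_1+\cdots+a_h,\qquad \lambda=\mu_t-b,\qquad \rho_h=\max\{0,\,a_{h+1}-(a_1-\lambda)\},$$
with $\mu_0=0$. The range $(0,b]$ of possible weights is partitioned into the intervals
\begin{align*}
F_h&=(\mu_h-\lambda+\rho_h,\ \mu_{h+1}-\lambda] && (0\le h\le t-1),\\
S_h&=(\mu_h-\lambda,\ \mu_h-\lambda+\rho_h] && (1\le h\le t-1).
\end{align*}
To each $w:[0,\rho_1]\to[0,1]$, Gu, Nemhauser, and Savelsbergh~\cite{GNS} associate the function $g_w$ given by $g_w(0)=0$ and
$$g_w(z)=\begin{cases}h & z\in F_h,\\ h-w(\mu_h-\lambda+\rho_h-z)& z\in S_h.\end{cases}$$
The coefficients in~\eqref{eq:cut} are then $\alpha_j=g_w(a_j)$. The choice $w(x)=x/\rho_1$ is \emph{GNS lifting}. The choice $w\equiv\frac12$ is PC lifting, which thus sets
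$$\alpha_j=h\ \text{ if }a_j\in F_h,\qquad\qquad \alpha_j=h-\tfrac12\ \text{ if }a_j\in S_h.$$
From now on $\alpha$ denotes the PC coefficients. An item $j\notin C$ is \emph{fractional} if $\alpha_j\notin\mathbb Z$.

The choice $w\equiv0$ gives the exact \emph{lifting function} $f$ of the cover. A function $g$ on $[0,b]$ is \emph{superadditive} if $g(u)+g(v)\le g(u+v)$ whenever $u+v\le b$. A superadditive $g\le f$ is \emph{undominated} if no other superadditive $g'$ satisfies $g\le g'\le f$.

\subsection{Our contributions}

In Sections~\ref{sec:valid} and~\ref{sec:facets} we prove the facet theorem~\cite[Theorem~2.8]{PVBS}. The original proof invokes a theorem of Balas and Zemel~\cite{BZ}, which matches facet-defining liftings with vertices of an auxiliary polyhedron. It then checks the exponentially many constraints of that polyhedron. Singletons, two kinds of pairs, larger even sets, and larger odd sets are treated separately.

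We replace both the Balas--Zemel theorem and this case analysis. The key observation is that an item with PC coefficient $\alpha_j$ weighs more than $\sigma(\alpha_j)$, for a single concave function $\sigma$. These bounds can be added over any set of items, so validity reduces to one chain of inequalities,~\eqref{eq:chain} below. The whole proof uses no outside result beyond linear algebra. It also shows that the hypothesis ``$a_j\in F_h$ implies $a_j\ge\mu_h$'' of~\cite{PVBS} is unnecessary.

Two further results come from the same function, and neither is used for the facet theorem. Proposition~\ref{prop:dim} determines exactly when PC lifting gives a facet. Theorem~\ref{thm:super} reproves the superadditivity statement of~\cite[Theorem~2.1]{PVBS} for a wider class of functions $w$, and settles which of the resulting $g_w$ are undominated.

\subsection{Related work}

The closest work is that of Prasad et al.~\cite{PVBS}; statement numbers and comparisons refer to its arXiv version. The pairs of fractional items that we use, and the triangle that makes their equations nonsingular, are taken from their proof. They also remark that one could work with tight points directly, but choose the Balas--Zemel route as the simpler one. Our addition is the validity argument that makes the direct route short.

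Comparing weights with partial sums of the sorted cover goes back to Balas~\cite{Balas}, and the subadditivity of such sums is also used in~\cite{GNS,PVBS}. Our function $\sigma$ leaves out the heaviest item and is evaluated at half-integers too. Wolsey~\cite{Wolsey} showed that superadditive functions below $f$ give valid liftings, and Gu et al.~\cite{GNS} developed this into sequence-independent lifting. The superadditivity proof in~\cite{PVBS} modifies some cases of their argument and refers to them for the others. Letchford and Souli~\cite{LS} give a different lifting with half-integral coefficients. Their function takes special values at isolated points, as does the corrected function in Appendix~\ref{app:super}.

\section{PC lifting: structure and properties}\label{sec:structure}

Let $d=a_1-\lambda$. We assume throughout, as in the facet theorem of~\cite{PVBS}, that $\mu_1-\lambda\ge\rho_1>0$. This gives
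\begin{equation}\label{eq:hyp}
\rho_1=a_2-d\qquad\text{and}\qquad a_2\le2d.
\end{equation}
Define $\sigma(0)=0$ and
$$\sigma(h)=a_2+\cdots+a_{h+1}\qquad(h=1,\ldots,t-1).$$
Interpolate linearly between consecutive integers, and keep $\sigma$ constant on $[t-1,\infty)$. The slopes are $a_2\ge\cdots\ge a_t\ge0$, so $\sigma$ is nondecreasing and concave. Since $\sigma(0)=0$, it is therefore \emph{subadditive}: $\sigma(x+y)\le\sigma(x)+\sigma(y)$ for all $x,y\ge0$.

We have $F_0=(0,d]$. For $1\le h\le t-1$, the identities $\mu_h-\lambda=d+\sigma(h-1)$ and $\mu_h-\lambda+\rho_h=\max\{d+\sigma(h-1),\sigma(h)\}$ give
\begin{equation}\label{eq:intervals}
I_h:=S_h\cup F_h=\big(d+\sigma(h-1),\ d+\sigma(h)\big],\qquad S_h=\{z\in I_h:z\le\sigma(h)\}.
\end{equation}

This description leads to the following theorem. Its proof is in Appendix~\ref{app:super}, since the rest of this section does not depend on it.

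\begin{theorem}\label{thm:super}
Let $w:[0,\rho_1]\to[0,1]$ be nondecreasing with $w(x)+w(\rho_1-x)=1$ for all $x$. Suppose that $w(x+y)\le w(x)+w(y)$ whenever $x,y\ge0$ and $x+y<\rho_1$. Then $g_w$ is superadditive. It is undominated if and only if $w(0)=0$. In all cases, resetting its value to $h$ at the right endpoint of each nonempty $S_h$ gives an undominated superadditive function.
\end{theorem}

The functions $w(x)=kx+(1-k\rho_1)/2$ with $0\le k\le1/\rho_1$ satisfy these hypotheses, so we recover the superadditivity statement of~\cite[Theorem~2.1]{PVBS}. That theorem also asserts that each of these $g_w$ is undominated. For $k<1/\rho_1$ this holds only after the endpoint values are reset.

\begin{example}\label{ex:running}
Take the cover used in the examples of~\cite{PVBS}, with weights $16,14,13,9$ and $b=44$. Here $d=8$, $\rho_1=6$, and $\sigma(1),\sigma(2),\sigma(3)$ are $14,27,36$. Thus $S_1=(8,14]$, $S_2=(22,27]$, and $S_3=(35,36]$. The PC function takes the values $\frac12,\frac32,\frac52$ at $14,27,36$, and it remains superadditive when these are raised to $1,2,3$.
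\end{example}

\subsection{Validity of PC lifting}\label{sec:valid}

For $h=0,\ldots,t-1$, let $T_h=\{h+2,\ldots,t\}$ consist of the $t-1-h$ lightest items of the cover. Packing $T_h$ leaves capacity
\begin{equation}\label{eq:room}
b-a(T_h)=d+\sigma(h).
\end{equation}

\begin{lemma}\label{lem:valid}
With the PC coefficients, inequality~\eqref{eq:cut} is valid for $P$.
\end{lemma}

\begin{proof}
Every item $j\notin C$ satisfies
\begin{equation}\label{eq:item}
a_j>\sigma(\alpha_j).
\end{equation}
For $a_j\in F_h$ this is part of~\eqref{eq:intervals}, or trivial if $h=0$. For $a_j\in S_h$ we have $a_j>d+\sigma(h-1)\ge\sigma(h-\frac12)$, because the slopes of $\sigma$ are at most $a_2\le2d$.

Let $X$ be feasible, and put $Q=X\setminus C$ and $r=t-1-|X\cap C|\ge0$. We must show that $\alpha(Q)\le r$, and may assume $\alpha(Q)>0$. The set $X\cap C$ weighs at least as much as $T_r$, so $a(Q)\le d+\sigma(r)$ by~\eqref{eq:room}.

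Choose $j\in Q$ with $\alpha_j>0$, fractional if possible. Let $\delta=\frac12$ if $j$ is fractional and $\delta=1$ otherwise. Then $\alpha(Q)$ is a multiple of $\delta$, and $a_j>d+\sigma(\alpha_j-\delta)$ by~\eqref{eq:intervals}. Applying~\eqref{eq:item} to the other items and then subadditivity, we get
\begin{equation}\label{eq:chain}
d+\sigma(r)\ \ge\ a(Q)\ >\ d+\sigma(\alpha_j-\delta)+\sum_{i\in Q\setminus\{j\}}\sigma(\alpha_i)\ \ge\ d+\sigma\big(\alpha(Q)-\delta\big).
\end{equation}
As $\sigma$ is nondecreasing, $\alpha(Q)-\delta<r$. Both sides are multiples of $\delta$, so $\alpha(Q)\le r$.
\end{proof}

\subsection{Facet-defining inequalities from PC lifting}\label{sec:facets}

We can now prove the main theorem. The version in~\cite[Theorem~2.8]{PVBS} has the same conclusion and two more hypotheses on the items outside $C$. One is that $\rho_h>\rho_1/2$ when $a_j\in S_h$, which follows from the others. The second is that $a_j\ge\mu_h$ when $a_j\in F_h$, which we do not need.

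\begin{theorem}\label{thm:facet}
Let $C$ be a minimal cover with $\mu_1-\lambda\ge\rho_1>0$. Suppose that at least three items outside $C$ have weights in $S_1$, and that for all $j\notin C$,
$$a_j\in S_h\implies a_j\le\mu_h-\lambda+\rho_h-\frac{\rho_1}{2}.$$
Then PC lifting defines a facet of $\conv(P)$.
\end{theorem}

\begin{proof}
Call a feasible set \emph{tight} if its incidence vector satisfies~\eqref{eq:cut} with equality. By Lemma~\ref{lem:valid}, it suffices to show that these vectors span $\R^n$, for then $n$ of them are affinely independent. So let $\pi\in\R^n$ satisfy $\pi(X)=0$ for all tight $X$. We show that $\pi=0$.

For each $i\in C$ the set $C\setminus\{i\}$ is tight, so $\pi_i=\pi(C)$. Summing gives $\pi(C)=t\,\pi(C)$. Since $t\ge2$, the vector $\pi$ vanishes on $C$.

Call a set $Q$ disjoint from $C$ \emph{completable} if, for some $h\in\{0,\ldots,t-1\}$, we have $\alpha(Q)=h$ and $a(Q)\le d+\sigma(h)$. Then $Q\cup T_h$ is tight by~\eqref{eq:room}, and so $\pi(Q)=0$.

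Let $j\notin C$. If $a_j\in F_h$, then $\{j\}$ is completable, so $\pi_j=0$. If $a_j\in S_h$, let $i\ne j$ be any item outside $C$ with $a_i\in S_1$. Then $\alpha_i+\alpha_j=h$. The right endpoints of $S_1$ and $S_h$ are $a_2$ and $\sigma(h)$, so the hypothesis and~\eqref{eq:hyp} give
$$a_i+a_j\le a_2+\sigma(h)-\rho_1=d+\sigma(h).$$
Thus $\{i,j\}$ is completable and $\pi_i+\pi_j=0$. For three items with weights in $S_1$, the three pairwise equations force $\pi$ to vanish on all three. Pairing one of them with each remaining fractional item gives $\pi=0$.
\end{proof}

\begin{example}\label{ex:facet}
Add items of weights $9,10,11,15,23$ to the cover in Example~\ref{ex:running}. By Theorem~\ref{thm:facet},
$$x_1+x_2+x_3+x_4+\tfrac12(x_5+x_6+x_7)+x_8+\tfrac32x_9\le3$$
defines a facet. The theorem in~\cite{PVBS} does not apply, because $15\in F_1$ and $15<\mu_1=16$.
\end{example}

The equations used above are in fact all that the tight sets impose. Let $G$ be the graph whose vertices are the fractional items and whose edges are the completable pairs of them. Explicitly, distinct items $i,j$ with $a_i\in S_p$ and $a_j\in S_q$ are adjacent when $p+q\le t$ and $a_i+a_j\le\mu_{p+q}-\lambda$.

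\begin{prop}\label{prop:dim}
Assume only that $\mu_1-\lambda\ge\rho_1>0$. Let $\beta$ be the number of bipartite components of $G$, including isolated vertices. Then PC lifting defines a face of dimension $n-1-\beta$. In particular, it defines a facet if and only if every component of $G$ contains an odd cycle.
\end{prop}

\begin{proof}
Let $W$ be the space of vectors $\pi$ with $\pi(X)=0$ for all tight $X$. As in the previous proof, each $\pi\in W$ is supported on the fractional items and satisfies $\pi_i+\pi_j=0$ on the edges of $G$.

Conversely, let $\pi$ have these two properties, let $X$ be tight, and put $Q=X\setminus C$. Then $r=\alpha(Q)=t-1-|X\cap C|$ is an integer, so $Q$ has an even number of fractional items. Take any two of them, $i$ and $j$, and put $h=\alpha_i+\alpha_j\le r$. By~\eqref{eq:item} and subadditivity, the other items of $Q$ weigh at least $\sigma(r-h)$ in total. Since $a(Q)\le d+\sigma(r)$,
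$$a_i+a_j\le d+\sigma(r)-\sigma(r-h)\le d+\sigma(h).$$
So the fractional items of $Q$ can be paired off along edges of $G$, and $\pi(X)=0$. Hence $\pi\in W$.

We finish with the standard rank count for the incidence matrix of a graph. The edge equations leave one free parameter on each bipartite component and none on the other components, so $\dim W=\beta$. The tight vectors therefore span a space of dimension $n-\beta$. They lie in a hyperplane that misses the origin, so their affine hull has dimension $n-1-\beta$.
\end{proof}

For instance, change the weights $11$ and $23$ in Example~\ref{ex:facet} to $12$ and $26$. The inequality is the same, but Theorem~\ref{thm:facet} no longer applies. It is still a facet: the items of weights $9,10,12$ form a triangle in $G$, and the item of weight $26$ is adjacent to the one of weight $9$.

\section{Conclusions and future research}

The facet theorem for PC lifting rests on the concavity of $\sigma$ and the bound $a_2\le2d$. These two facts give validity in one step, and they reduce the facet question to a bipartiteness test that takes $O(n^2)$ arithmetic operations. Our rounding step and our pairing of fractional items both use half-integrality. It would be interesting to find substitutes for them that apply to GNS lifting, for which Prasad et al.\ ask for comparable facet conditions.

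\appendix

\section{Proof of Theorem~\ref{thm:super}}\label{app:super}

\begin{proof}
Write $g=g_w$, and set $w(x)=0$ for $x<0$. The extended $w$ is nondecreasing. It satisfies $w(x+y)\le w(x)+w(y)$ whenever $x,y,x+y<\rho_1$, by monotonicity if $x$ or $y$ is negative. By~\eqref{eq:intervals}, $g$ vanishes on $[0,d]$ and
$$g(z)=h-w(\sigma(h)-z)\in[h-1,h]\qquad(z\in I_h),$$
where $\sigma(h)-z<a_{h+1}-d\le\rho_1$. Hence $g$ is nondecreasing. Moreover, for each integer $h\ge1$,
\begin{equation}\label{eq:lower}
d+\sigma(h-1)<z\le b\implies g(z)\ge h-w(\sigma(h)-z).
\end{equation}
Indeed, $b=d+\sigma(t-1)$ forces $h\le t-1$, and $z$ lies either in $I_h$ or in a later interval, where $g\ge h$.

\medskip\noindent\emph{Superadditivity.}
Let $z=u+v\le b$ with $u,v\ge0$. If $u\le d$ or $v\le d$, monotonicity gives $g(z)\ge g(u)+g(v)$. Otherwise write $u=\sigma(p)-x\in I_p$ and $v=\sigma(q)-y\in I_q$, with $p,q\ge1$ and $x,y<\rho_1$. We must show that $g(z)\ge p+q-w(x)-w(y)$.

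\smallskip\noindent\underline{Case 1:} $x+y<\rho_1$. Concavity gives $\sigma(p)+\sigma(q)\ge\sigma(1)+\sigma(p+q-1)$. As $\sigma(1)-\rho_1=d$, it follows that $z>d+\sigma(p+q-1)$. Subadditivity of $\sigma$ gives $\sigma(p+q)-z\le x+y$. So by~\eqref{eq:lower},
$$g(z)\ge p+q-w(x+y)\ge p+q-w(x)-w(y).$$

\noindent\underline{Case 2:} $x+y\ge\rho_1$. Then $0<x<\rho_1$ and $w(x)+w(y)\ge w(x)+w(\rho_1-x)=1$. Adding the left endpoints of $I_p$ and $I_q$, and using subadditivity and~\eqref{eq:hyp}, we get
$$z>2d+\sigma(p+q-2)\ge\sigma(p+q-1).$$
So~\eqref{eq:lower} with $h=p+q-1$ gives $g(z)\ge p+q-1$, which suffices.

\medskip\noindent\emph{Domination.}
Suppose that $w(0)=0$, and let $g'$ be superadditive with $g\le g'\le f$. We use the usual argument with complementary points. If $g(z)<f(z)$, then $z=\sigma(h)-x\in I_h$ for some $h$ and some $0<x<\rho_1$. The point $d+x$ lies in $I_1$, and $g(d+x)=1-w(\rho_1-x)=w(x)$. Since $z+(d+x)=d+\sigma(h)$,
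$$g'(z)\le f(d+\sigma(h))-g(d+x)=h-w(x)=g(z).$$
Thus $g'=g$, and $g$ is undominated.

Finally, for general $w$, define $\bar w$ by $\bar w(0)=0$, $\bar w(\rho_1)=1$, and $\bar w=w$ on $(0,\rho_1)$. It satisfies the hypotheses of the theorem, so $g_{\bar w}$ is superadditive and undominated by what we have shown. The value $w(\rho_1)$ never enters the definition of $g_w$. Hence $g_{\bar w}$ is $g_w$ with its value reset to $h$ at the right endpoint of each nonempty $S_h$, and $g_w\le g_{\bar w}\le f$. If $w(0)>0$, then $g_{\bar w}(a_2)=1>1-w(0)=g_w(a_2)$, so $g_w$ is dominated.
\end{proof}

\end{document}
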